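\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\reall}{\mathit{reall}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dynamic Windows Scheduling at Bounded Event Rate:\\
Constant Channel Overhead with Constant Reallocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Windows Scheduling, a client of laxity $w$ must transmit in every $w$
consecutive time slots, and a channel carries one transmission per slot. We
study the online problem in which clients arrive, depart, and can be
reallocated between channels. For laxities that are powers of $2$,
Farach-Colton, Leal, Mosteiro and Thraves obtained $3/2$ amortized
reallocations per arrival or departure, with a logarithmic number of channels
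beyond the optimum.

We remove the restriction on laxities, the logarithmic term, and the
amortization. Suppose that at most $s$ arrivals and departures occur per slot,
where $s$ is known. For arbitrary integer laxities, we give a deterministic
protocol that always uses at most $H+O(s)$ channels, where $H$ is the sum of
the reciprocal laxities of the clients currently present. Each arrival or
departure causes $O(1)$ reallocations in the worst case, and laxities are met
even while clients are being reallocated. The constants are absolute but very
large. We show that both bounds are optimal, up to these constants, among
deterministic online protocols. For powers of $2$, a simpler protocol uses at
most $\lceil H\rceil+6+2s$ channels and keeps the amortized bound of $3/2$.
\end{abstract}

\keywords{Reallocation Algorithms, Windows Scheduling, Pinwheel Scheduling,
Online Algorithms}

\section{Introduction}

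The Windows Scheduling problem (WS)~\cite{BL,BLT,CW} asks how few slotted
channels can serve a set of clients, each of which tolerates only a bounded
delay between its transmissions. That bound is the \emph{laxity}, or window,
of the client. A client of laxity $w$ consumes at least a $1/w$ fraction of a
channel, so the sum $H$ of these fractions, called the \emph{load}, is a lower
bound on the number of channels.

When clients come and go, departures can leave many channels nearly empty. A
protocol that is to stay close to the \emph{current} load must therefore
reallocate clients. Farach-Colton, Leal, Mosteiro and Thraves~\cite{FLMT}
initiated the study of how many reallocations this takes. Their Classified
Reallocation protocol makes at most $3/2$ of them per event (arrival or
departure) on average, and it exceeds the optimal number of channels by a
logarithmic term. Its laxities must be powers of $2$, and general laxities
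were left open. Rounding down to powers of $2$ does not settle the question,
because it can nearly double the load.

In this paper we show that, if the number of events per slot is bounded by a
constant, then $H+O(1)$ channels and $O(1)$ worst-case reallocations per event
suffice for arbitrary integer laxities. Some bound on the event rate is
unavoidable when laxities are never relaxed, and we determine the dependence
on it up to a constant factor.

Section~\ref{relwork} reviews earlier work, Section~\ref{model} fixes the
model, and Section~\ref{results} lists our results. Section~\ref{strip}
develops the basic tools and applies them to powers of $2$. The main protocol
is in Section~\ref{tuned}, and the lower bounds are in Section~\ref{lower}.

\section{Related Work}
\label{relwork}

WS is NP-hard already on one channel, where it is known as pinwheel
scheduling~\cite{KM}. For a fixed set of clients, Bar-Noy and Ladner~\cite{BL}
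construct schedules with $H+O(\ln H)$ channels. For clients that arrive
online, never leave and are never reallocated, Bar-Noy, Ladner and
Tamir~\cite{BLT} give an upper bound of $H+O(\sqrt H)$ and a lower bound of
$H+\Omega(\ln H)$. Chan and Wong~\cite{CW} allow departures and obtain a
constant ratio against the peak load.

The closest work is~\cite{FLMT}. For powers of $2$, its main theorem bounds
the reallocations in the first $r$ events by $3r/2$, and the channels by
\begin{equation}
\label{eq:old}
\OPT(r)+1+\log_2\frac{\min\{w_{\max},\lceil\lceil n\rceil\rceil\}}{w_{\min}}.
\end{equation}
Here $\OPT(r)$ is the optimum for the $n$ clients present, $w_{\min}$ and
$w_{\max}$ are their extreme laxities, and $\lceil\lceil n\rceil\rceil$ is $n$
rounded up to a power of $2$. The same paper handles general laxities within a
factor $2$ by Preemptive Reallocation. Halper, Mosteiro, Rossikova and
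Wong~\cite{HMRW} showed that the amortized number of reallocations of that
protocol is unbounded. They study a more general problem in which a
reallocation costs the reciprocal of the laxity, and their overhead is one
channel for each class of clients. They also point out that handing a client
the slots of another can stretch one of its gaps beyond its laxity. Their
model permits this, and ours does not.

With powers of $2$, WS resembles OVSF code assignment~\cite{EJM}, where nodes
of a binary tree are allocated and released. There, the whole tree can be
used with a constant number of reassignments per request~\cite{FKK,CTZ,MO}.
These results already indicate that the logarithm in~\eqref{eq:old} can be
traded for a larger constant in the reallocations, but they concern only
dyadic sizes. In fully dynamic bin packing with arbitrary sizes, on the other
hand, the best asymptotic ratio with a constant number of moves per update is
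about $1.387$~\cite{FFR,GGKW}.

We use several known ideas. Splitting a channel into two complementary Beatty
sequences is the reason why pinwheel instances with two distinct laxities are
schedulable up to load $1$~\cite{HRTV,Kaw}. We apply such a split to many
nearby laxities at once. They have to be chosen with care: Fetik~\cite{Fet}
exhibits unschedulable instances with all laxities in $[m,m+\sqrt m]$ and load
$1-\omega(1/m)$. Our dyadic lanes are the nodes of the broadcast trees
of~\cite{BL,CW}. An extra transmission covers a change of schedule also
in~\cite{CW}. Keeping size classes side by side with spare room between them
is familiar from storage reallocation~\cite{BFF}. Finally, we use the greedy
strategy for the cup game, a standard deamortization tool~\cite{DS,LO,BFK}.
All the facts that we need are proved below.

\section{Model}
\label{model}

Time consists of slots $1,2,\dots$, and channels are available without limit.
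An \defn{event} is the arrival or the departure of one client. Events take
place at the boundaries between slots and are revealed one at a time. A client
announces its \defn{laxity}, a positive integer, when it arrives, and it is
\defn{active} until it departs. Departures are not announced in advance. The
input has \defn{event rate} $s$ if at most $s$ events take place at each
boundary. The protocol knows $s$.

In each slot, every active client is allocated to one channel and can transmit
only there. A channel carries at most one transmission per slot. A schedule is
\defn{valid} if every client of laxity $w$ transmits in any $w$ consecutive
slots during which it is active. Each change of the channel of a client is a
\defn{reallocation}. In~\cite{FLMT} only changes between consecutive
transmissions are counted, so our upper bounds hold for that count as well.

Following~\cite{FLMT}, \defn{round} $r$ consists of the slots between the
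$r$-th event and the next one. Thus $s=1$ says exactly that no round is empty.
The \defn{load} $H_r$ is the sum of $1/w$ over the clients active in round
$r$. The least number $\OPT(r)$ of channels that can serve these clients
forever is at least $\lceil H_r\rceil$. We write $R_r$ for the number of
channels to which some client is allocated in some slot of round $r$, and
$\reall_r$ for the number of reallocations up to the end of round $r$. The
objective proposed in~\cite{FLMT} is
\begin{equation}
\label{eq:obj}
\frac{\reall_r}{r}+\frac{R_r}{\lceil H_r\rceil}.
\end{equation}
We say that \defn{each event causes at most $x$ reallocations} if every
reallocation can be charged to an event at the same or the preceding boundary
so that no event is charged more than $x$ times. This implies $\reall_r\le xr$.

\section{Our Contributions}
\label{results}

All results concern deterministic online protocols that produce valid
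schedules for inputs of event rate $s$. Every constant hidden by $O(\cdot)$ is
absolute.

\begin{itemize}
\item Our main result is the protocol \emph{Tuned Reallocation}, for arbitrary
integer laxities. It achieves $R_r\le H_r+O(s)$ in every round, and each event
causes $O(1)$ reallocations (Theorem~\ref{thm:main}). For constant $s$, the
overhead is of smaller order than both~\eqref{eq:old} and the offline bound
of~\cite{BL}, and the objective~\eqref{eq:obj} is bounded by a constant. The
constants are far too large for practical use. In particular, this protocol
does not retain the factor $3/2$.

\item For powers of $2$, the protocol \emph{Strip Reallocation} does retain
$\reall_r\le 3r/2$. Each event causes at most $4$ reallocations, and
$R_r\le\lceil H_r\rceil+6+2s$ (Theorem~\ref{thm:strip}). For $s=1$, this
replaces the logarithm in~\eqref{eq:old} by $7$.

\item Any protocol that guarantees $R_r\le H_r+x$ has $x\ge s/6$, and it can
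be forced to make $r/6-x$ reallocations in $r$ events, for arbitrarily large
$r$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Strip Reallocation}
\label{strip}

This section introduces three tools shared by both protocols, and then treats
powers of $2$.

\parhead{Seats and Moves}
A \defn{seat of period $v$} belongs to one channel, exists for an interval of
time, and owns at least one of any $v$ consecutive slots of that interval.
Different seats of a channel own different slots. Our protocols keep each
active client alone in a seat whose period is at most its laxity. A change of
seat is a \defn{move}. Moves are made only at events, and the first seating of
a client is not a move.

\begin{lemma}
\label{lem:relay}
Suppose that a protocol makes at most $\mu$ moves per event, and that after
the $r$-th event the occupied seats lie on at most $X_r$ channels. Then it
yields a valid schedule with $R_r\le X_r+\mu s$. Each move causes at most two
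reallocations, at its own boundary and the next, and there are no others.
\end{lemma}
\begin{proof}
Set aside $\mu s$ \defn{relay channels}. A client that moves just before slot
$t$ is allocated for slot $t$ to a relay channel of its own and transmits
there. In all other slots, a client is allocated to the channel of its seat
and transmits when the seat owns the slot. Consider $w$ consecutive slots in
which a client of laxity $w$ is active. Either it uses a relay channel in one
of them, or it holds a single seat throughout. In both cases it transmits.
\qed\end{proof}

\parhead{Strips and Lanes}
A \defn{strip} is a copy of $[0,\infty)$ in which each interval $[q,q+1)$,
$q\in\mathbb N$, stands for a channel. \defn{Lane} $j$ of width $2^{-e}$ is
the interval $[j2^{-e},(j+1)2^{-e})$. When its channel is in \defn{plain
mode}, the lane receives the slots $t$ whose $e$ lowest bits, least
significant first, are the first $e$ bits of $j2^{-e}$ after the binary point.
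This is one slot in every $2^e$. Disjoint lanes of a channel receive disjoint
sets of slots, whatever their widths.

\parhead{Allotments and Signals}
A strip is shared by \defn{tenants}, indexed by the integers $k$ from some
value upwards. Each client of the strip, and hence each of its events, belongs
to one tenant. The clients of tenant $k$ have laxity at least $m_k$, where
$m_{k+1}\ge16m_k$, and their current load is $L_k$. Each tenant has a fixed
\defn{margin} $\eps_k>0$, with $\sum_k\eps_k<\infty$. Its \defn{allotment} is
\[
[a_k,\;a_k+L_k+\eps_k),\qquad\text{where } a_k=\sum_{j>k}(L_j+\eps_j).
\]
Allotments are disjoint and meet only the first $\lceil\sum_k(L_k+\eps_k)\rceil$
channels. They drift as the loads change, and tenants are prompted to follow
by this rule: if $i\equiv2^{h+1}\pmod{2^{h+2}}$ for some $h\ge1$, then the
$i$-th event of tenant $j$ sends a \defn{signal} to tenant $j-h$, provided
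that this tenant exists.

\begin{lemma}
\label{lem:signal}
An event sends at most one signal, and the first $r$ events send at most
$r/4$. From the start, or from just after a signal to tenant $k$, up to and
including the next such signal, the total variation of $a_k$ is less than
$1/m_k$.
\end{lemma}
\begin{proof}
The congruence says that $2^{h+1}$ is the largest power of $2$ dividing $i$.
So it determines $h$, and it requires $4\mid i$. The period in question
contains at most $2^{h+2}$ events of tenant $k+h$, and each changes $a_k$ by
at most $16^{-h}/m_k$. Finally, $\sum_{h\ge1}2^{h+2}16^{-h}=4/7$.
\qed\end{proof}

\parhead{The Protocol}
Let all laxities be powers of $2$. Each client of laxity $1$ gets a channel of
its own. The others use four strips, all in plain mode. In strip
$g\in\{1,2,3,4\}$, tenant $k\ge0$ holds the clients of laxity
$w=m_k=2^{g+4k}$ and has margin $3/w$. Their seats are consecutive lanes of
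width $1/w$, starting with lane $\lceil wa'\rceil+1$. Here $a'$ is the value
of $a_k$ at the latest signal to the tenant, or its initial value if there has
been none.

An arriving client takes the next lane on the right. After a departure, the
rightmost client fills the gap, if there is one. At a signal,
$\lceil wa'\rceil$ changes by at most $1$, by Lemma~\ref{lem:signal}. The
tenant follows by moving at most one client from one end to the other.

\begin{theorem}
\label{thm:strip}
For laxities that are powers of $2$ and event rate $s$, Strip Reallocation
produces a valid schedule in which each event causes at most $4$
reallocations and, for every round $r$,
\[
\reall_r\le 3r/2\qquad\text{and}\qquad R_r\le\lceil H_r\rceil+6+2s .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:signal}, $|wa_k-wa'|<1$, so
$wa_k<\lceil wa'\rceil+1<wa_k+3$. Hence every tenant stays in its allotment,
and seats do not conflict. The margins add up to $3$. The four strips and the
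clients of laxity $1$ therefore use fewer than $H_r+3+4$ channels, that is, at
most $\lceil H_r\rceil+6$.

There is at most one move per departure and one per signal. This gives at most
two per event, and at most $r/2+r/4$ in the first $r$ events. Now apply
Lemma~\ref{lem:relay}.
\qed\end{proof}

If a move is allowed to stretch a gap, as in~\cite{HMRW}, the relay channels
can be dropped. The same proof then gives $3r/4$ reallocations and
$\lceil H_r\rceil+6$ channels, with no assumption on the event rate.

\section{Tuned Reallocation}
\label{tuned}

We turn to arbitrary laxities. We first describe the protocol, whose main
routine is Algorithm~1. Theorem~\ref{thm:main} states its guarantees, and
Corollary~\ref{cor} evaluates the objective~\eqref{eq:obj}.

Here is the idea. There are infinitely many orders of magnitude of laxity, so
the space wasted on laxities of order $m$ must tend to zero quickly as $m$
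grows. A channel filled with a single laxity wastes nothing. However, each
laxity can leave a remainder of almost one channel, so about $m$ channels may
have to mix laxities. Losing the room of even one client, about $1/m$, in each
of these would be too much. We divide a channel into $d$ lanes and give each
lane to one laxity. If these $d$ laxities are close and congruent modulo $d$,
then running some lanes slightly faster and the others slightly slower makes
the rounding errors almost cancel. The rest of the protocol keeps nearly all
channels in this form while changing only a few lanes at a time.

\parhead{Scales}
Let $k_0$ be a sufficiently large absolute constant. Each laxity $w<2^{8k_0}$
gets channels of its own, with $w$ seats each, much as in~\cite{FLMT}. These
seats are filled in order, and the last client fills the gap left by a
departure.

All other clients share one strip. Its tenant $k\ge k_0$, called
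\defn{scale} $k$, has the parameters
\[
u=2^k,\quad m=m_k=u^8,\quad M=256m,\quad d=u^2,\quad B=m/d=u^6,\quad P=M/d,
\]
and it holds the clients with laxity in $[m,M)$. Its margin is $\eps_k=Csk/u$,
for an absolute constant $C$ chosen in Lemma~\ref{lem:space}. A \defn{tick} of
the scale is one of its own events or a signal sent to it. The ticks are
divided into \defn{phases} of $B$ consecutive ticks. From now on we describe
one scale.

One further channel, outside the strip, is always in plain mode. Its lanes of
width $1/m$ inside $[1/u,2/u)$ form the \defn{waiting area} of the scale. This
area has $uB$ seats of period $m$ and is disjoint from those of other scales.
An arriving client is seated there.

\parhead{Types, Batches and the Row}
For $0\le i\le8$, the \defn{types of level $i$} are the integer intervals
$[ju^i,(j+1)u^i)$ contained in $[m,M)$. Each level partitions $[m,M)$ and
refines the next. A \defn{batch} is a queue of seats together with a type. The
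smallest element $v$ of the type is the \defn{label} of the batch. Its seats
are intended to have period $v$ and to hold clients whose laxity lies in the
type. We also speak of the type and the label of a seat.

The batches occupy consecutive lanes of width $1/d$, one batch per lane. These
lanes form the \defn{row}. Each slot of a lane goes to the seat at the head of
its queue, occupied or not, and that seat then goes to the tail. New seats
join at the tail. Except in the tuned channels defined below, a batch of label
$v$ has
\[
b(v)=\lfloor v(1/d-1/m)\rfloor-1
\]
seats.

\parhead{Two-Speed Mode}
Two labels are in the same \defn{family} if they are congruent modulo $d$ and
have the same value of $\lfloor v/u^5\rfloor$. There are at most $256u^5$
families. Consider a channel contained in the row whose labels
$v_1,\dots,v_d$, from left to right, lie in one family, with residue
$\rho\in\{0,\dots,d-1\}$. Call its first $d-\rho$ lanes \defn{slow} and its
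last $\rho$ lanes \defn{fast}. Such a channel is \defn{sorted} if no slow
label exceeds a fast label, and \defn{uniform} if all its labels are equal.

For a sorted channel, let $W$ be the largest slow label, and put
\[
\beta=\frac1d-\frac{\rho}{dW},\qquad
\gamma=\frac1d+\frac{d-\rho}{dW},\qquad \alpha=\rho\gamma .
\]
In \defn{two-speed mode}, the slots $t$ with
$\lfloor\alpha t\rfloor>\lfloor\alpha(t-1)\rfloor$ are dealt cyclically to the
fast lanes, and the remaining slots cyclically to the slow lanes. The
\defn{full size} of lane $i$ is $n_i=\lfloor v_i/d\rfloor$ if it is slow, and
$n_i=\lceil v_i/d\rceil$ if it is fast. Directly from the definitions,
$B/2\le b(v)\le P$ for every label $v$, and
\begin{equation}
\label{eq:sizes}
b(v_i)\le n_i\le\min\{P,\;b(v_i)+259\}.
\end{equation}

\parhead{Maintaining the Row}
An \defn{update} either inserts a given batch and extends the row by one lane
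at a given end, or deletes a given batch and shortens the row by one lane at a
given end. We keep some of the batches in disjoint \defn{groups}. A group has
$d$ batches with labels in one family. It is marked \defn{pure} or
\defn{mixed}, and the labels in a pure group are all equal. A batch in no
group is \defn{loose}.

A group may be \defn{housed} in a channel contained in the row, at most one
group per channel. Its members then have distinct \defn{homes} among the lanes
of that channel, chosen so that the channel is sorted when all members are at
home. A group loses its channel and its homes as soon as the channel is no
longer contained in the row. A batch that has a home and is elsewhere is a
\defn{stray}.

To \defn{release} a batch $z$ is to make it loose by the following two steps.
They change memberships and homes, but not positions.
\begin{enumerate}
\item[(i)] Suppose that $z$ is in a pure group. If some batch $z'$ with the
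same label is outside the pure groups, then $z$ and $z'$ exchange their
memberships and homes. Otherwise, mark the group of $z$ as mixed.
\item[(ii)] Suppose that $z$ is now in a mixed group. If some batch $z''$ of
the same family is loose, then $z''$ replaces $z$ in the group. Otherwise,
dissolve the group and cancel its homes.
\end{enumerate}
If the group in (ii) is housed, $z''$ takes the home of $z$. Should this
violate the order, $z''$ exchanges homes with a fast member of smallest label
(if its own home is slow) or with a slow member of largest label (if its own
home is fast), which restores the order. So each of the two steps assigns at
most two homes.

An inserted batch is loose and goes to the new lane. A batch to be deleted is
released and removed. If the lane that leaves the row is still occupied, its
batch goes to the vacated lane. Every $d$-th update continues with a
\defn{review}:
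\begin{enumerate}
\item[(a)] If some label has at least $2d$ batches outside the pure groups,
choose $d$ of them. Release them one at a time, setting each aside so that it
no longer counts as loose, and make them a pure group.
\item[(b)] If some family has at least $2d$ loose batches, make $d$ of them a
mixed group.
\item[(c)] House as many of the unhoused groups as possible.
\end{enumerate}
Every update ends by repeating the following $13$ times, or until there are no
strays: swap a stray with the batch that occupies its home.

\parhead{Surpluses}
Each phase works from a snapshot of the clients of the scale. The
\defn{surplus} $\ell_\tau$ of a type $\tau$ is the number of snapshot clients
with laxity in $\tau$, minus the number of seats in batches whose type is
contained in $\tau$. We aim to keep it nonnegative and small. Put
\[
V_i=4^iP,\qquad \Lambda=2V_8(1+\ln M)+B=O(kB),
\]
and define the \defn{imbalance} of $\tau$ by
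\[
f_\tau=\begin{cases}
\ell_\tau-\Lambda-P&\text{if }\ell_\tau>\Lambda+P,\\
\Lambda-\ell_\tau&\text{if $\ell_\tau<\Lambda$ and some batch has type $\tau$},\\
0&\text{otherwise.}
\end{cases}
\]
To \defn{serve} $\tau$ is to create a batch of type $\tau$ in the first case,
and to delete one in the second. This changes $\ell_\tau$ by an amount between
$B/2$ and $P$. It cannot turn one of the two cases into the other, so $f_\tau$
either falls by that same amount or becomes zero.

\parhead{Tuned Channels}
Let $c=2+\sum_{i=0}^86V_i/B$, an absolute constant, and let $J=3sM/B+1=O(sd)$.
A channel is \defn{deep} if the row contains it and at least $cJ$ further
lanes on each side. To define the next notion, compare the rows at the ends of
phases $p-1$ and $p$. A channel is \defn{touched} in phase $p$ if one of its
lanes has different contents in the two rows, or if it is deep in exactly one
of them. A channel is \defn{tuned} in phase $p$ if it is deep and sorted in
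the row of phase $p$ and is not touched in any of the phases $p-J+1,\dots,p$.
The batches in a tuned channel have their full size.

Initially the snapshot $S_0$, the assignment $A_0$ and the row are empty, and
all channels are in plain mode.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1.} Phase $p$ of a scale. At the first tick, let
$S_p$ be the set of active clients of the scale and let $a$ be the value of
$a_k$. Steps 1--4 are computed at that tick and only draw up a plan, with
surpluses referring to $S_p$ and the planned batches. Step~5 carries out the
plan.
\smallskip\hrule
\begin{enumerate}
\item For $i=0,\dots,8$ in turn, choose a type $\tau$ of level $i$ with the
largest imbalance. Serve it repeatedly until $f_\tau=0$ or $\ell_\tau$ has
changed by at least $2V_i$.
\item Apply these creations and deletions to the row, as updates at its right
end. Then shift the row so that it starts at lane $\lceil da\rceil+2$. A shift
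by one lane is a deletion at one end followed by the insertion of the same
batch at the other. An empty row is simply repositioned.
\item Determine the tuned channels, and give each batch its full size or
$b(v)$ seats accordingly. If a batch has changed lanes, all its seats are
replaced by new ones. Otherwise, it only gains or loses the difference.
\item Compute an assignment $A_p$ that gives each seat of the row a distinct
client of $S_p$ with laxity in the type of the seat. It is obtained from
$A_{p-1}$ as in Lemma~\ref{lem:assign}.
\item Perform the following operations in order, spread evenly over the $B$
ticks of the phase. Skip clients that have departed.
\begin{enumerate}
\item Move to the waiting area each client that has a seat in $A_{p-1}$ and
does not have the same seat in $A_p$.
\item In one operation, the \defn{changeover}, install the new row and its
seats. A channel that becomes tuned enters two-speed mode. A channel that
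ceases to be tuned keeps its distribution of slots to lanes for $M$ more
slots, and then returns to plain mode.
\item Move each waiting client that has a seat in $A_p$ to that seat.
\end{enumerate}
\end{enumerate}
\hrule
\medskip

\begin{theorem}
\label{thm:main}
There are absolute constants $C_1$ and $C_2$ such that, for arbitrary positive
integer laxities and event rate $s$, Tuned Reallocation produces a valid
schedule in which each event causes at most $C_1$ reallocations and, for every
round $r$,
\[
R_r\le H_r+C_2s\le\OPT(r)+C_2s .
\]
\end{theorem}

The proof proceeds through seven lemmas. The first shows that a sorted channel
can be filled almost completely.

\begin{lemma}
\label{lem:speed}
In either mode, each lane of width $1/d$ receives at least
$\lfloor(1/d-1/m)T\rfloor$ of any $T$ consecutive slots. In the two-speed mode
of a sorted channel with labels $v_1,\dots,v_d$, lane $i$ receives at least
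$n_i$ of any $v_i$ consecutive slots. Moreover, $\sum_in_i/v_i\ge1-u^{-9}$,
and this sum is $1$ if the channel is uniform.
\end{lemma}
\begin{proof}
Plain mode is immediate. For two-speed mode, note that
$(d-\rho)\beta+\rho\gamma=1$, so $0\le\alpha<1$. Of any $T$ consecutive slots,
the fast lanes together receive $\lfloor\alpha T\rfloor$ or
$\lceil\alpha T\rceil$, and the slow lanes receive at least
$\lfloor(1-\alpha)T\rfloor$. Hence a fast lane receives at least
$\lfloor\lfloor\alpha T\rfloor/\rho\rfloor=\lfloor\gamma T\rfloor$, and
likewise a slow lane receives at least $\lfloor\beta T\rfloor$. The first
claim follows from $\gamma\ge\beta\ge1/d-1/m$.

A slow lane has $v_i\le W$, so $\beta v_i\ge(v_i-\rho)/d=n_i$. A fast lane has
$v_i\ge W$, so $\gamma v_i\ge(v_i+d-\rho)/d=n_i$. This is the second claim.
Finally,
\[
\sum_i\frac{n_i}{v_i}
=1-\sum_{i\text{ slow}}\frac{\rho}{dv_i}+\sum_{i\text{ fast}}\frac{d-\rho}{dv_i}
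\ge1-\frac{\rho(d-\rho)}d\Bigl(\frac1{\min_iv_i}-\frac1{\max_iv_i}\Bigr).
\]
The two sums cancel if the labels are equal. In general, the labels differ by
less than $u^5$, so the last term is at most $du^5/m^2=u^{-9}$.
\qed\end{proof}

The next two lemmas show that almost all channels are sorted, and indeed
tuned.

\begin{lemma}
\label{lem:row}
An update changes the contents of $O(1)$ lanes. After each update, among the
channels that meet the row, all but $O(u^5)$ are sorted and all but $O(u^8)$
are uniform.
\end{lemma}
\begin{proof}
The first claim holds by construction. For the second, we bound the batches
outside groups, the unhoused groups, and the strays. Call a run of $d$ updates
ending with a review a \emph{cycle}.

Let $x_v$ count the batches of label $v$ outside the pure groups, and let
$y_F$ count the loose batches of family $F$. Put
\[
X=\sum_v\max\{0,x_v-d\},\qquad Y=\sum_F\max\{0,y_F-d\}.
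\]
A release changes neither sum. Indeed, exchanges and replacements preserve all
counts, while marking a group as mixed or dissolving it raises one count from
$0$ to $d$. Deleting a batch, setting one aside, and forming a group increase
neither sum. An insertion adds at most $1$ to each, so each gains at most $d$
per cycle.

Let $K\le M$ be the number of possible labels. Either step (a) lowers $X$ by
$d$, or all $x_v<2d$ and so $X\le Kd$. By induction, $X\le Kd$ after each
review, and therefore $\sum_vx_v\le(2K+1)d$ after each update. The same
argument with step (b) gives $\sum_Fy_F\le(2K'+1)d$, where $K'\le256u^5$ is
the number of families. A row of $N$ lanes thus has at least $N/d-2K'-1$
groups, and at least $N/d-2K-1$ pure groups.

There are at most $\lfloor N/d\rfloor$ groups, and the row contains at least
$\lfloor N/d\rfloor-1$ channels. So at most one group is unhoused after a
review. In a cycle, each end of the row moves by at most $d$ lanes, so at most
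four groups lose their channels in this way. At most two groups are formed.
Hence at most seven groups are ever unhoused.

A batch becomes a stray only by being assigned a home. (A lane that leaves the
row is no longer a home.) In one cycle, deletions assign at most $4d$ homes,
step (a) at most $2d$, and step (c) at most $7d$, for a total of $13d$. Each
swap lowers the number of strays, because homes are distinct and so the
displaced batch was not at home. Suppose that strays have remained after each
of the last $T$ updates, and that there were none before these updates. They
made $13T$ swaps and met at most $T/d+2$ cycles, so at most $26d$ strays
remain.

Consequently, all but $7+26d$ groups are housed with every member at home.
Each such group fills a sorted channel, which is uniform if the group is pure.
At most $N/d+2$ channels meet the row, and the claim follows.
\qed\end{proof}

\begin{lemma}
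\label{lem:changes}
In each phase, each end of the row moves by at most $c$ lanes, $O(B)$ seats
are created or destroyed, and Step~3 changes the sizes of the batches by at
most $B$ in total. All but $O(su^5)$ of the channels that meet the row are
tuned.
\end{lemma}
\begin{proof}
At level $i$, Step~1 changes $\ell_\tau$ by at most $2V_i+P\le3V_i$, so it
creates or deletes at most $6V_i/B$ batches. By Lemma~\ref{lem:signal}, $a_k$
varies by less than $1/m$ from one tick to the next, and hence by less than
$B/m=1/d$ from one snapshot to the next. So Step~2 shifts the row by at most
one lane, and it makes at most $c$ updates. By Lemma~\ref{lem:row}, $O(1)$
lanes change contents. The ends move by at most $c$ lanes, so $O(1)$ channels
become or cease to be deep. Thus $O(1)$ channels are touched per phase.

A channel that ceases to be tuned in phase $p$ is touched in phase $p$. A
channel that becomes tuned in phase $p$ was touched in phase $p-J$. There are
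$O(1)$ channels of each kind, so by~\eqref{eq:sizes} the sizes change by
$O(d)$ in total. This is at most $B$ when $k_0$ is large. Together with the
seats of the $O(1)$ lanes that change contents, $O(P)=O(B)$ seats are created
or destroyed.

Among the channels that meet the row, $O(u^5)$ are not sorted, $O(cJ/d+1)=O(s)$
are not deep, and $O(J)=O(su^2)$ were touched in the last $J$ phases. All
others are tuned.
\qed\end{proof}

We next show that there are enough clients to fill all seats, and that few are
left over. The argument is that of the cup game.

\begin{lemma}
\label{lem:surplus}
After Step~3 of any phase, $0\le\ell_\tau\le2\Lambda+P$ for every type $\tau$.
\end{lemma}
\begin{proof}
Fix a level $i$. Between two consecutive executions of Step~1 at level $i$,
the surpluses of that level change for three reasons. Step~3 contributes at
most $B$, the new snapshot at most $B$, and Step~1 at each level $j<i$ at most
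$3V_j$. Higher levels have no effect. The total change, summed over the types
of level $i$, is therefore at most
\[
2B+\sum_{j<i}3V_j=2B+(4^i-1)P\le V_i .
\]
The same bound holds before the first execution. No batch of level $i$ is
created or deleted in the meantime, so the imbalances of level $i$ also change
by at most $V_i$ in total.

Let $\Psi=\sum_\tau\exp(f_\tau/(2V_i))$, summed over the at most $M$ types of
level $i$. Initially $\Psi\le M$. We claim that $\Psi\le eM$ after each
execution at level $i$. Let $f$ be the largest imbalance just before it. If
$f\le2V_i$, then $\Psi\le eM$ already, and serving does not increase $\Psi$.
Otherwise, put $E=\exp(f/(2V_i))$. Since the previous execution, $\Psi$ has
grown by at most $V_i\cdot E/(2V_i)=E/2$. The present execution lowers an
imbalance equal to $f$ by at least $2V_i$, so it lowers $\Psi$ by at least
$(1-1/e)E>E/2$. This proves the claim.

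It follows that $f_\tau\le2V_i(1+\ln M)\le\Lambda-B$ after Step~1, and that
$f_\tau\le\Lambda$ after Step~3. This gives the upper bound on $\ell_\tau$. It
also gives $\ell_\tau\ge0$ whenever some batch has type $\tau$. If no batch
has type $\tau$, then $\ell_\tau$ is a number of clients (at level $0$) or a
sum of surpluses of the level below. So it is nonnegative by induction on the
level.
\qed\end{proof}

\begin{lemma}
\label{lem:assign}
The assignment $A_p$ exists and can be chosen to differ from $A_{p-1}$ on
$O(B)$ clients. Step~5 then makes $O(1)$ moves per tick, and the waiting area
never overflows.
\end{lemma}
\begin{proof}
Start from $A_{p-1}$, and drop the clients outside $S_p$ and the destroyed
seats. By Lemma~\ref{lem:changes}, $O(B)$ seats of the new row are vacant.
Take a vacant seat, of type $\tau$. Since $\ell_\tau\ge0$, some client of
$S_p$ with laxity in $\tau$ has no seat of a type contained in $\tau$. Assign
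it to the vacant seat. If it had a seat before, the type of that seat meets
$\tau$ and is not contained in it, so it has a higher level. Fill that seat in
the same way. After at most nine assignments, there is one vacancy fewer. This
proves the first claim, and so Step~5 has $O(B)$ operations for its $B$ ticks.

By induction, at the end of phase $p$ every active client that has a seat in
$A_p$ occupies it, and all other active clients of the scale are waiting.
Indeed, Step~5(a) empties every seat that is destroyed in Step~5(b) or entered
in Step~5(c). A client that waits during phase $p$ is therefore of one of three
kinds. It is in $S_{p-1}$ and unassigned in $A_{p-1}$, or it arrived after that
snapshot, or it was moved in Step~5(a). The number of the first kind is the sum
of the surpluses of the $255$ types of level $8$, which is $O(kB)$ by
Lemma~\ref{lem:surplus}. There are at most $2B$ of the second kind and $O(B)$
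of the third. The total is below $uB=2^kB$ when $k_0$ is large.
\qed\end{proof}

None of the constants so far depends on the constant $C$ in the margins, which
we can now choose.

\begin{lemma}
\label{lem:space}
If $C$ is a sufficiently large absolute constant, the installed row always
lies within the allotment of its scale.
\end{lemma}
\begin{proof}
Consider the row of phase $p$, with $N$ lanes. Let $Q$ be the sum of $1/v$
over its seats, where $v$ is the label of the seat, and let $L$ be the load of
$S_p$.

We first compare $N/d$ with $Q$. A lane outside the tuned channels contributes
$b(v)/v\ge1/d-3/m$ to $Q$. A tuned channel contributes $1$ if it is uniform
and at least $1-u^{-9}$ otherwise, by Lemma~\ref{lem:speed}. By
Lemmas~\ref{lem:row} and~\ref{lem:changes},
\[
N/d-Q\le O(su^5)\cdot3d/m+O(u^8)\cdot u^{-9}=O(s/u).
\]

Next we compare $Q$ with $L$, using that $A_p$ fills every seat. For a client
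of laxity $w$ in a seat of level $i$ and label $v$, the difference $1/v-1/w$
is zero if $i=0$, and at most $u^i/m^2$ otherwise. The number of clients of
$S_p$ without a seat of level at most $i-1$ is the sum of the surpluses of
level $i-1$. By Lemma~\ref{lem:surplus},
\[
Q-L\le\sum_{i=1}^8\frac{M}{u^{i-1}}\,(2\Lambda+P)\,\frac{u^i}{m^2}
=O(ukB/m)=O(k/u).
\]
Hence $N/d\le L+O(sk/u)$.

This row is replaced within $2B$ ticks of its snapshot. Until then,
$|a_k-a|\le2B/m=2/d$ and $|L_k-L|\le2/d$. Its left end,
$(\lceil da\rceil+2)/d$, is thus at least $a_k$. Its right end is at most
\[
a+3/d+N/d\le a_k+L_k+7/d+O(sk/u),
\]
which is at most $a_k+L_k+\eps_k$ when $C$ is large.
\qed\end{proof}

It remains to check that the seats keep their periods when modes change.

\begin{lemma}
\label{lem:period}
No slot of a channel is given to two seats, and every seat of label $v$ has
period $v$.
\end{lemma}
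\begin{proof}
At least $(J-1)B=3sM$ events lie between the changeovers of phases $p$ and
$p+J$. These changeovers are therefore at least $2M$ slots apart.

Suppose that a channel ceases to be tuned in phase $p$. It was deep in phase
$p-1$, so by Lemma~\ref{lem:changes} it is contained in the rows of the phases
$p,\dots,p+J-1$. It is touched in phase $p$, so it is tuned in none of these
phases. Hence it returns to plain mode while the row still contains it, and at
least $M$ slots before it can be tuned again. Two facts follow. First, a
channel in two-speed mode is contained in the row of the scale that tuned it.
Rows are disjoint by Lemma~\ref{lem:space}, so channels shared by several
scales are in plain mode, and no slot is given out twice. Second, the mode
changes that a scale makes on a channel are at least $M$ slots apart.

Now take a seat of label $v$, and $v$ consecutive slots during which it exists.
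Let $n$ be the length of its queue in the first of these slots. No seat is ever
inserted ahead of it, so it suffices to show that its lane receives at least
$n$ of the $v$ slots.

If the channel is tuned in the first slot, then $n$ is the full size of the
lane. The same two-speed mode lasts for at least $M>v$ slots, and
Lemma~\ref{lem:speed} applies. Otherwise $n=b(v)$. The mode changes at most
once within the $v$ slots, splitting them into runs of lengths $T_1$ and
$T_2$. With $\theta=1/d-1/m$, Lemma~\ref{lem:speed} gives the lane at least
$\lfloor\theta T_1\rfloor+\lfloor\theta T_2\rfloor\ge\lfloor\theta v\rfloor-1=b(v)$
slots.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:assign} and~\ref{lem:period}, every active client always
has a seat of its own whose period is at most its laxity. An event of laxity
below $2^{8k_0}$ causes at most one move. Any other event is a tick of at most
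two scales, so it causes $O(1)$ moves by Lemma~\ref{lem:assign}.

The laxities below $2^{8k_0}$ use at most $2^{8k_0}$ channels beyond their
load. The waiting areas use one channel. By Lemma~\ref{lem:space}, the strip
uses at most $\sum_kL_k+\sum_k\eps_k+1$ channels, and
$\sum_k\eps_k=Cs\sum_kk2^{-k}=O(s)$. So the occupied seats lie on $H_r+O(s)$
channels, and Lemma~\ref{lem:relay} completes the proof.
\qed\end{proof}

Dividing the bounds of Theorems~\ref{thm:strip} and~\ref{thm:main} by $r$ and
by $\lceil H_r\rceil$ gives the following.

\begin{corollary}
\label{cor}
For event rate $s$ and any round $r$ with $H_r>0$, the
objective~\eqref{eq:obj} is at most $C_1+1+C_2s/\lceil H_r\rceil$ under Tuned
Reallocation. If all laxities are powers of $2$, it is at most
$5/2+(6+2s)/\lceil H_r\rceil$ under Strip Reallocation.
\end{corollary}

\section{Lower Bounds}
\label{lower}

Neither bound of Theorem~\ref{thm:main} can be improved by more than a
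constant factor. The first claim below quantifies the observation
in~\cite{HMRW} that strict laxities conflict with optimal channel usage.

\begin{theorem}
\label{thm:lower}
Suppose that a deterministic online protocol produces valid schedules with
$R_r\le H_r+x$ in every round, for all inputs of event rate $s$ in which every
laxity is $2$. Then $x\ge s/6$. Moreover, for every multiple $r$ of $3$, there
is such an input with $\reall_r\ge r/6-x$.
\end{theorem}
\begin{proof}
Let $s$ clients arrive just before slot $t$. At most $s/2+x$ of them transmit
in slot $t$, and these depart right after it. The remaining $n\ge s/2-x$
clients must all transmit in slot $t+1$, so $n\le n/2+x$. Hence
$s/2-x\le2x$, which is the first claim.

For the second, write $r=3K$. Let $2K$ clients arrive, one per slot. Then wait
until either $K$ reallocations have been made, or two consecutive slots pass
with no reallocation between them. In the first case, any $K$ further events
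complete the input. In the second case, no channel has more than two clients
in those two slots, so we can choose $K$ clients on distinct channels. Let the
other $K$ depart, one per slot. In round $r$, the chosen clients use at most
$K/2+x$ channels. So at least $K/2-x=r/6-x$ of them have been reallocated.
\qed\end{proof}

\end{document}
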